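# DISTRIBUTED SUBSAMPLING AND QUASI DECORRELATED SCORE FOR CLUSTER DATA WITHOUT COMPLETE CASES

Claude

*Autonomous unpublished manuscript*

Gao, Wang and Shao showed that a subsample of $r$ clusters gives an asymptotically normal estimator of a low-dimensional parameter in a high-dimensional marginal generalized linear model (GLM). Their theorem needs complete records, and they left open the case of a non-negligible proportion of missing values. We extend the theorem to data in which a constant fraction of the covariates is missing and possibly no cluster is complete. The result covers every canonical GLM with a finite cumulant function and uses no parametric model for the covariates. We assume a bounded, sub-Gaussian, well-conditioned design and an $s$-sparse coefficient vector of bounded norm, with $s\log p=o(\sqrt r)$. Blocks of covariates go missing independently and completely at random, with observation probabilities at least $\alpha>0$ that are known or accurately estimated. The estimator is $\sqrt r$-consistent and, if the score is nondegenerate, asymptotically normal. The decorrelation matrix need not be sparse. If it is sparse and the linear predictor is bounded, the complete-data covariance can be approached as $\alpha\to1$. For logistic regression under uniform subsampling, we show that the worst-case cost of missing values is $\exp\{\Theta(1/\alpha)\}$ as $\alpha\to0$.

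*Keywords and phrases:* Corrected score, generalized estimating equations, high-dimensional nuisance parameter, minimax lower bound, missing covariates, optimal cluster subsampling.

## 1. Introduction.

1.1. *Cluster data with missing values.* Monitoring networks and hospital systems store repeated measurements at many sites. Often a few regression coefficients are of interest, while hundreds of other covariates serve as adjustments. For this problem Gao, Wang and Shao (GWS hereafter) combined generalized estimating equations (Liang and Zeger, 1986), decorrelated scores (Ning and Liu, 2017; Fang, Ning and Li, 2020) and optimal subsampling (Wang, Zhu and Ma, 2018). Their Theorem 3.1 gives asymptotic normality from $r$ sampled clusters, and their Theorem 3.2 gives the best sampling probabilities.

Both theorems assume that nothing is missing. GWS impute about 2% of the values in their Beijing air quality data, and they list a non-negligible proportion of missing values as an open problem. Even a small proportion matters in high dimension. If the entries of a cluster with 6 observations and 216 covariates were lost independently at a rate of 2%, the cluster would be complete with probability below $10^{-11}$.

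1.2. *Challenges in analysis.* Recent refinements of subsampling do not address this problem. The one-step estimators of Su and Wang (2024) and Fu and Jiang (2025) reach the full-data rate, but from complete records. The response-free cluster designs of Shan, Wang and Wang (2026) need all covariates.

The standard missing-data methods do not apply either. Inverse probability weighting requires complete cases to have probability bounded away from zero (Robins, Rotnitzky and Zhao, 1994). Likelihood methods and multiple imputation require a model for the covariates (Ibrahim et al., 2005). In the linear model the score is quadratic in the covariates and can be corrected entry by entry. This leads to high-dimensional estimators (Loh and Wainwright, 2012) and confidence intervals (Belloni, Chernozhukov and Kaul, 2017; Wang et al., 2019). With a nonlinear link, the score involves all active covariates jointly. Jiang et al. (2023) treat high-dimensional Poisson regression, but with additive measurement error.

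The closest work is by Goel, Kane and Klivans (2019). They learn Ising models with independently missing entries and interactions of bounded $\ell_1$-norm, using a product formula for the interaction screening loss of Vuffray et al. (2016). Their guarantee concerns estimation and structure recovery. We know of no root-$r$ inference for general high-dimensional GLMs without complete cases or a covariate model, even for independent observations.

1.3. *Our approaches and results.* In Section 2 we describe a class of quasi scores that can be corrected exactly for missing values. Every GLM considered here has such a score. The moments of the corrected score depend on the Euclidean norm of the coefficient vector, and not on its $\ell_1$-norm, its sparsity or the dimension. This is what preserves the sparsity range of the complete-data theory.

In Section 3 we extend both theorems of GWS under the assumptions listed in the abstract. GWS require $\max(s,s_W)\log p\log r=o(\sqrt r)$, where $s_W$ is the sparsity of the decorrelation matrix. We require $s\log p=o(\sqrt r)$ and nothing of $s_W$. In return, we assume a sub-Gaussian design, identically distributed clusters within each site, and a held-out initial sample.

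In Section 4 we measure the cost of missing values. Under the additional conditions stated there, it vanishes as $\alpha\to1$. Under uniform subsampling it is at most $e^{C/\alpha}$, and in logistic regression no estimator can improve the order of this exponent.

Several tools are borrowed. Corrected scores go back to Stefanski (1989) and Nakamura (1990), and Huang and Wang (2001) reweighted the logistic score to make it correctable. The product formula is that of Goel, Kane and Klivans (2019), and our initial loss is a form of generalized interaction screening (Vuffray, Misra and Lokhov, 2020). We use iterative hard thresholding (Jain, Tewari and Kar, 2014) and exponentiated gradient (Kivinen and Warmuth, 1997), the latter with a self-bounding argument like that of Srebro, Sridharan and Tewari (2010). For complete data, inference without a sparse inverse information matrix goes back to Javanmard and Montanari (2014). Our lower bound uses polynomials in the spirit of Polyanskiy, Suresh and Wu (2017).

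Section 5 contains a discussion. All proofs are in the Supplementary Material below.

## 2. Corrected quasi score.

2.1. *Review of the quasi decorrelated score.* There are $K$ independent sites. Site $k$ holds $n_k$ independent clusters $(X_{ki},Y_{ki})$ with common law $P_k$, where $X_{ki}\in\mathbb R^{m_k\times p}$, $Y_{ki}\in\mathbb R^{m_k}$ and $m_k\le m$. Unequal cluster sizes are handled by splitting a site according to size. Put $n=\sum_kn_k$ and $P=\sum_k(n_k/n)P_k$. We write $E_k$ for expectation under $P_k$, and expectations of functions of one cluster are otherwise under $P$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\iota_j$ is the $j$th coordinate vector, and $u^{\otimes2}=uu^{\mathrm T}$.

Given $X$, the $j$th response has density
$$
h(y)\exp\{y\eta_j-\psi(\eta_j)\},\qquad \eta=X\beta, \tag{1}
$$
with respect to a measure $\nu$, where $\psi$ is finite on $\mathbb R$ and $\ddot\psi>0$. The dependence within a cluster is unspecified. We condition on all of $X$, as is needed for a nondiagonal working correlation (Pepe and Anderson, 1994). Write $X=(Z,U)$ and $\beta=(\theta^{\mathrm T},\gamma^{\mathrm T})^{\mathrm T}$, with target $\theta\in\mathbb R^q$.

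Let $R$ be a working correlation matrix, which may depend on the site. Put $A=\operatorname{diag}\{\ddot\psi(\eta_j)\}$ and $\mu=(\dot\psi(\eta_j))_j$. The quasi score is $X^{\mathrm T}e_0(Y,X\beta)$, where
$$
e_0(Y,\eta)=A^{1/2}R^{-1}A^{-1/2}(Y-\mu).
$$
Let $\Sigma_0=E(X^{\mathrm T}A^{1/2}R^{-1}A^{1/2}X)$. The decorrelation matrix is $W=\Sigma_{0,UU}^{-1}\Sigma_{0,UZ}$, and $J_W=\Sigma_{0,ZZ}-\Sigma_{0,ZU}W$. The first $q$ columns of $\Sigma_0^{-1}$ form $M_0=(I_q,-W^{\mathrm T})^{\mathrm T}J_W^{-1}$.

GWS draw $r_k$ clusters with replacement from site $k$, with probabilities $\pi_{ki}$ and total size $r=\sum_kr_k$. For complete data and $r/n\to0$, their estimator is asymptotically normal with covariance
$$
V_0=\sum_{k,i}\frac{\varphi_{ki}^{\otimes2}}{n^2r_k\pi_{ki}},\qquad \varphi=M_0^{\mathrm T}X^{\mathrm T}e_0(Y,X\beta). \tag{2}
$$

2.2. *Correction for missing values.* The columns of $X$ are partitioned into known blocks $X_g$, of any number and any sizes. Each covariate may be its own block. Let $D_g=1$ if $X_g$ is fully recorded and $D_g=0$ otherwise, and define $D_0$ in the same way for $Y$. Put $\alpha_{kg}=P_k(D_g=1)$. Given estimates $\hat\alpha_{kg}$, a cluster from site $k$ receives weights $\omega_g=D_g/\hat\alpha_{kg}$.

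For $H\in\mathbb C^{m_k\times p}$, write $\langle H,X\rangle=\sum_{j,l}H_{jl}X_{jl}$ and define
$$
\hat E(H)=\omega_0\prod_{g\ne0}\big[1+\omega_g\{\exp\langle H_g,X_g\rangle-1\}\big]. \tag{3}
$$
This function uses only recorded blocks. If the $D_g$ are independent of each other and of $(X,Y)$, and $\hat\alpha_{kg}=\alpha_{kg}$, its conditional mean given $(X,Y)$ is $\exp\langle H,X\rangle$.

We call a function $e(Y,\eta)$, real for real $\eta$, a *correctable residual* if
$$
e(Y,\eta)=\int\exp(t^{\mathrm T}\eta)\,\sigma_{k,Y}(dt), \tag{4}
$$
where $\sigma_{k,Y}$ is a $\mathbb C^{m_k}$-valued measure on a fixed bounded subset of $\mathbb C^{m_k}$. The class is closed under sums and entrywise products. It contains polynomials in $\eta$, by Cauchy's integral formula. The *corrected quasi score* is
$$
\hat S(b)=\operatorname{Re}\int\{\nabla\hat E(tb^{\mathrm T})\}^{\mathrm T}\sigma_{k,Y}(dt)\in\mathbb R^p, \tag{5}
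$$
and is zero when $D_0=0$. With exact weights, its conditional mean given $(X,Y)$ is $X^{\mathrm T}e(Y,Xb)$.

The following correctable residuals have conditional mean zero given $X$ at $\eta=X\beta$.

(a) In linear and Poisson models, $e_0$ itself is correctable.

(b) For any model (1), choose $T$ so that the restriction of $h\,d\nu$ to $[-T,T]$ charges more than one point. Let $\bar y$ be the mean of the normalized restriction, and set
$$
e^I_j(Y,\eta)=1(|y_j|\le T)(y_j-\bar y)\exp\{-(y_j-\bar y)\eta_j\}. \tag{6}
$$
Its conditional mean is a multiple of $\int_{|y|\le T}(y-\bar y)h\,d\nu=0$. In logistic regression with $T=1$, it is half the Pearson residual.

(c) For any model (1), let $F_T(x)=\int_{|y|\le T}e^{xy}h\,d\nu$ and $\epsilon_T(y,x)=1(|y|\le T)\{yF_T(x)-\dot F_T(x)\}$. For polynomials $f_1,f_2$, set
$$
e(Y,\eta)=\operatorname{diag}\{f_1(\eta_j)\}\,R^{-1}\big(f_2(\eta_j)\epsilon_T(y_j,\eta_j)\big)_j. \tag{7}
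$$
The mean of $\epsilon_T(y_j,\eta_j)$ is $e^{-\psi}(\dot F_TF_T-F_T\dot F_T)=0$. This family incorporates the working correlation and approximates $e_0$.

## 3. Distributed cluster subsampling with the corrected score.

The corrected score need not be the gradient of a convex function, so we replace the two lasso steps of GWS by recursions on fresh clusters. These use a held-out initial sample of $2N+O(\log N)$ independent draws from $P$, independent of the $n$ clusters above. It can be obtained by reserving clusters at each site and choosing site $k$ with probability $n_k/n$ for each draw.

**Step 1 (initial estimator).** Let $\mathcal H$ keep the $s'$ largest entries of a vector in absolute value. Let $\Pi$ project onto the Euclidean ball of radius $C_0$, a bound on $\|\beta\|$. Starting from $b_0=0$, compute
$$
b_i=\Pi\,\mathcal H\{b_{i-1}+C_2^{-1}\bar S^I_i(b_{i-1})\},\qquad i=1,\dots,I.
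$$
Here $\bar S_i^I$ averages the corrected score for (6) over $N_i=\lceil(1-\vartheta)\vartheta^{I-i}N\rceil$ fresh clusters, and $I=\lceil\log N/\{2\log(1/\vartheta)\}\rceil$. The constants $C_2$, $\vartheta\in(0,1)$ and $s'/s$ are specified in the proof of Lemma S3. Put $\tilde\beta=b_I$, and let $\tilde\theta$ be its first $q$ entries.

**Step 2 (decorrelation).** Fix a correctable residual $e$. Let $\hat S_1,\dots,\hat S_N$ be its corrected scores on $N$ fresh clusters, and put $\lambda=(\log p/N)^{1/2}$ and $B=s^{1/2}r^{1/4}$. For each $a\le q$, start from $G_0=0$ and compute
$$
v_i=-\frac{B\sinh(\lambda G_{i-1})}{\sum_l\cosh(\lambda G_{i-1,l})},\qquad
\xi_i=-\{\nabla\hat S_i(\tilde\beta)\}^{\mathrm T}v_i-\iota_a,\qquad G_i=G_{i-1}+\xi_i,
$$
where $\sinh$ acts entrywise. Let $\hat v_a=N^{-1}\sum_iv_i$ and $\hat M=(\hat v_1,\dots,\hat v_q)$.

**Step 3 (subsampling).** Put $\Psi_{ki}=\hat M^{\mathrm T}\hat S_{ki}(\tilde\beta)$. Draw the distributed subsample as in Section 2.1, with probabilities and sizes that may depend on all recorded data. With stars denoting sampled quantities, define
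$$
\hat\theta_{\mathcal S}=\tilde\theta+\sum_k\sum_{i=1}^{r_k}\frac{\Psi^*_{ki}}{nr_k\pi^*_{ki}},\qquad
V=\sum_k\sum_{i=1}^{n_k}\frac{\Psi_{ki}^{\otimes2}}{n^2r_k\pi_{ki}},\qquad
\hat V=\sum_k\sum_{i=1}^{r_k}\Big(\frac{\Psi^*_{ki}}{nr_k\pi^*_{ki}}\Big)^{\otimes2}.
$$

Limits are taken as $r\to\infty$. The model (1), the integers $K,m,q$ and the constants below are fixed. The distributions, $p\ge2$ and $s\ge1$ may vary with $r$.

(B.1) The entries of $X$ are bounded by $C_0$, and $\lambda_{\min}\{E(X^{\mathrm T}X)\}\ge1/C_0$. For every site and every real $H$, $E_k\exp\langle H,X\rangle\le C_0\exp(C_0\|H\|^2)$.

(B.2) The vector $\beta$ has at most $s$ nonzero entries and $\|\beta\|\le C_0$. Also $N\le r$, $\sqrt r\,s\log p/N\to0$ and $r/n\to0$.

(B.3) Within each site, the $D_g$, including $D_0$, are independent of each other and of $(X,Y)$. The minimum $\alpha=\min_{k,g}\alpha_{kg}$ is bounded away from zero. The $\hat\alpha_{kg}$ are independent of the clusters used above, and $\zeta=\max_{k,g}|\alpha_{kg}/\hat\alpha_{kg}-1|=o_P(r^{-1/2})$.

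(B.4) The weights $w_{ki}=r/(nr_k\pi_{ki})$ satisfy $\max_{k,i}w_{ki}=O_P(1)$.

(B.5) The measure in (4) is supported on $\{\|t\|\le C_1\}$, and its total variation $\Lambda$ satisfies $E_k\Lambda^8\le C_1$. At every site, $E_k\{e(Y,X\beta)\mid X\}=0$. The matrix $\Sigma=-E\{X^{\mathrm T}\nabla_\eta e(Y,X\beta)X\}$ satisfies $u^{\mathrm T}\Sigma u\ge c_1\|u\|^2$ for all $u$, where $c_1>0$.

Assumption (B.1) allows dependence among the covariates and among the rows of a cluster. Whenever $s\log p=o(\sqrt r)$, the size $N$ in (B.2) can be chosen with $N=o(r)$. Assumption (B.3) is met by the observed frequencies in $n_0$ further held-out clusters per site, if $r\log p/n_0\to0$. Assumption (B.4) is (A.3) of GWS. Assumption (B.5) concerns the analyst's choice of $e$. By Lemma S3, the residual (6) satisfies it in every model (1).

**THEOREM 3.1.** *Suppose that Assumptions (B.1)–(B.5) hold.*

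*(i) We have $\hat\theta_{\mathcal S}-\theta=O_P(r^{-1/2})$.*

*(ii) If, in addition, the eigenvalues of $\Gamma=E[\{X^{\mathrm T}e(Y,X\beta)\}^{\otimes2}]$ are bounded away from zero, then*
$$
V^{-1/2}(\hat\theta_{\mathcal S}-\theta)\xrightarrow{d}N(0,I_q),
$$
*and the same holds with $\hat V$ in place of $V$.*

*(iii) Replace $r$ by $n$ in (B.2), (B.3) and $B$, and drop (B.4) and the condition $r/n\to0$. Then (i) and (ii) hold for $\hat\theta_{\mathcal F}=\tilde\theta+n^{-1}\sum_{k,i}\Psi_{ki}$, with $r=n$ and $\hat V=V=n^{-2}\sum_{k,i}\Psi_{ki}^{\otimes2}$.*

**REMARK 3.1.** Suppose that every covariate is its own block and is recorded with probability $\alpha<1$. A cluster then has all its covariates with probability $\alpha^p$. If $\beta$ has exactly $s$ nonzero entries, it has all its *active* covariates with probability $\alpha^s$. When $s/\log n\to\infty$, with probability tending to one the linear predictor cannot be evaluated for any cluster, even if $\beta$ is known. Theorem 3.1 still applies.

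The next result extends Theorem 3.2 of GWS. Let $L$ be a matrix with $q$ columns, put $\tau_{ki}=\|L\Psi_{ki}\|$, and suppose that $\bar\tau=n^{-1}\sum_{k,i}\tau_{ki}>0$. These quantities are computable after Step 2.

**THEOREM 3.2.** *Every design of total size $r$ has $\operatorname{trace}(LVL^{\mathrm T})\ge\bar\tau^2/r$. For fixed $\epsilon>0$, put $\tau'_{ki}=\tau_{ki}+\epsilon\bar\tau$ and*
$$
\pi_{ki}=\frac{\tau'_{ki}}{\sum_{i'}\tau'_{ki'}},\qquad r_k=\Big\lceil r\,\frac{\sum_i\tau'_{ki}}{\sum_{k',i}\tau'_{k'i}}\Big\rceil .
$$
*This design uses at most $r+K$ draws, satisfies (B.4), and has $\operatorname{trace}(LVL^{\mathrm T})\le(1+\epsilon)\bar\tau^2/r$.*

## 4. Effect of missing values on efficiency.

4.1. *Few missing values.* We first compare $\Psi$ with the complete-data influence function $\varphi$ in (2). Let $Q_n=n^{-1}\sum_{k,i}\|\Psi_{ki}-\varphi_{ki}\|^2$.

**THEOREM 4.1.** *Suppose that (B.1)–(B.3) hold, $\|X\beta\|_\infty\le C_0$, the eigenvalues of $R$ lie in $[1/C_0,C_0]$, and $W$ has $o(\sqrt r)$ nonzero rows. For every $\epsilon>0$, there are a residual of the form (7) satisfying (B.5) and a constant $\alpha_\epsilon<1$ such that*
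$$
\limsup P(Q_n>\epsilon)\le\epsilon\qquad\text{whenever }\alpha\ge\alpha_\epsilon .
$$
*In linear and Poisson models, the choice $e=e_0$ gives $Q_n=o_P(1)$ whenever $\alpha\to1$.*

By the Cauchy–Schwarz inequality,
$$
r\|V-V_0\|\le\max_{k,i}w_{ki}\cdot Q_n^{1/2}\Big\{n^{-1}\sum_{k,i}(\|\Psi_{ki}\|+\|\varphi_{ki}\|)^2\Big\}^{1/2}.
$$
Also, $\bar\tau$ differs from its complete-data value by at most $\|L\|Q_n^{1/2}$. Thus both the covariance and the optimal trace of GWS are approached. The threshold $\alpha_\epsilon$ does not depend on $r$, $p$ or $s$.

4.2. *Many missing values.* In the linear model, the corrected score is a polynomial of bounded degree in the weights $\omega_g$. For a nonlinear link, (3) is a long product. The next theorem shows that the resulting exponential cost is intrinsic in logistic regression.

**THEOREM 4.2.** *Let $\alpha$ be fixed.*

*(i) Suppose that (B.1)–(B.5) hold with $\max w_{ki}\le2$, as under uniform subsampling with proportional allocation. There is a constant $C$, independent of $\alpha$, such that for every $t>0$,*
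$$
\limsup P\big(\sqrt r\,\|\hat\theta_{\mathcal S}-\theta\|>t\,e^{C/\alpha}\big)\le t^{-2}.
$$

*(ii) Consider logistic regression with $K=m=q=1$. Suppose that $Y$ and $Z$ are always recorded and that the other covariates are recorded independently with probability $\alpha\le1/2000$. Let $d=\lfloor1/(2000\alpha)\rfloor$ and $p\ge s\ge4d+3$. For all large $r$, there are two distributions satisfying (B.1), $\|\beta\|\le C_0$ and $s$-sparsity, with an absolute constant $C_0$, such that every estimator $\check\theta$ based on $r$ independent incomplete clusters satisfies*
$$
P\big(\sqrt r\,|\check\theta-\theta|\ge2^{d-2}\big)\ge1/3
$$
*under at least one of them.*

Part (ii) holds although the target covariate is never missing and the observation probabilities are known.

## 5. Discussion.

The results answer the question of GWS about missing values when blocks are lost independently and completely at random. They do not cover informative missingness, unknown dependence among blocks, or outliers. For a general link, the residuals (6) and (7) use the marginal density (1), which GWS also assume, and not only its mean.

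The tuning uses an upper bound on the sparsity and the constant $C_0$, and the working correlation is taken as given. The constants in the two exponents of Theorem 4.2 do not match, and its lower bound does not cover response-dependent selection from a larger dataset. We have not carried out a numerical study.

## SUPPLEMENTARY MATERIAL

We condition on the $\hat\alpha_{kg}$ and work on the event $\zeta\le r^{-1/2}$, whose probability tends to one. Unless stated otherwise, $C$ may depend on the constants in the assumptions, including the lower bound on $\alpha$. Put
$$
\rho(x)=\min(x,x^2),\qquad\delta=(s\log p/N)^{1/2},\qquad\Delta=\beta-\tilde\beta .
$$
By (B.2), $\delta^2=o(r^{-1/2})$ and $\zeta\le C\delta$. We use $\rho(x+y)\le4\rho(x)+4\rho(y)$ and $\rho(cx)\le\max(c,c^2)\rho(x)$.

### S1. Moments of the corrected score.

**LEMMA S1.** *For each $c>0$ there is a constant $C$, depending only on $c,C_0,m$, such that for all $u\in\mathbb R^p$,*
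$$
E_k\exp\Big\{c\|Xu\|+c\sum_g\rho(\|X_gu_g\|)\Big\}\le\exp\{C(1+\|u\|^2)\}.
$$

*Proof.* Call a block large if $\|u_g\|^2\ge c_*$, where $c_*>0$ is chosen below. By Hölder's inequality, it suffices to treat $\|Xu\|$, the large blocks and the small blocks separately, with $c$ enlarged.

The norm $\|Xu\|$ is at most the maximum of $2^m$ linear forms in $X$, each with coefficient norm at most $\sqrt m\|u\|$. Hence (B.1) applies.

There are at most $\|u\|^2/c_*$ large blocks. Their contribution is at most $\sum_{g\text{ large}}\|X_gu_g\|_1$. This is a maximum of at most $2^{m\|u\|^2/c_*}$ such linear forms, so (B.1) applies again.

For the small blocks we use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). With independent standard normal vectors $\mathcal Z_g$,
$$
\begin{aligned}
E_k\exp\Big(c\sum_{\text{small}}\|X_gu_g\|^2\Big)&=E\exp\Big(\sqrt{2c}\sum_{\text{small}}\mathcal Z_g^{\mathrm T}X_gu_g\Big)\\
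&\le C_0E\exp\Big(2cC_0\sum_{\text{small}}\|\mathcal Z_g\|^2\|u_g\|^2\Big)
\le C_0\prod_{\text{small}}(1-4cC_0\|u_g\|^2)^{-m/2}.
\end{aligned}
$$
For $c_*=1/(8cC_0)$, this is at most $C_0\exp(C\|u\|^2)$. ∎

Let $\hat S^\circ$ denote the corrected score with exact weights. The next lemma uses only the first sentence of (B.5).

**LEMMA S2.** *Let $\|b\|\le C_0$, and let $u,v,v'$ be unit vectors. The following hold under each $P_k$.*

*(a) The variables $u^{\mathrm T}\hat S(b)$, $\partial_vu^{\mathrm T}\hat S(b)$, $\partial_v\partial_{v'}u^{\mathrm T}\hat S(b)$, $\|\hat S(b)\|_\infty$ and $\|\{\nabla\hat S(b)\}^{\mathrm T}u\|_\infty$ have $L^4$-norms at most $C$.*

*(b) The variable $u^{\mathrm T}(\hat S-\hat S^\circ)(b)$ and its derivative along $v$ have $L^2$-norms at most $C\zeta$.*

*(c) For a constant $C'$ independent of $\alpha$, we have $E_k\{u^{\mathrm T}X^{\mathrm T}e(Y,Xb)\}^2\le C'$ and*
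$$
E_k\big[u^{\mathrm T}\{\hat S^\circ(b)-X^{\mathrm T}e(Y,Xb)\}\big]^2\le C'(1/\alpha-1)e^{C'/\alpha}.
$$

*Proof.* (a) We allow weights $\omega_g=\kappa_gD_g/\alpha_{kg}$ with arbitrary fixed complex $|\kappa_g|\le2$, and we omit the real part in (5). For every complex $z$,
$$
|1+\omega_g(e^z-1)|\le\exp\{\operatorname{Re}(\omega_gz)+C\rho(|z|)\}. \tag{8}
$$
For $|z|\le1$, this follows from $|1+x|^2\le\exp(2\operatorname{Re}x+|x|^2)$ and $e^z-1=z+O(|z|^2)$. For $|z|>1$, the left side is at most $e^{C|z|}$.

Let $\hat X$ have blocks $\omega_gX_g$, and put $\Xi(u)=\|\hat Xu\|+\sum_g\rho(\|X_gu_g\|)$. For fixed $c$ and bounded $\|u\|$,
$$
E_k\exp\{c\,\Xi(u)\}\le C. \tag{9}
$$
To see this, write
$$
\hat Xu=\sum_g\kappa_gX_gu_g+\sum_g\kappa_g(D_g/\alpha_{kg}-1)X_gu_g ,
$$
and take real and imaginary parts of each coordinate. The first sum is a linear form covered by (B.1). Given $X$, the second has independent terms. For real $x$, we have $E\exp\{x(D_g/\alpha_{kg}-1)\}\le\exp\{C\rho(|x|)\}$, by Hoeffding's lemma if $|x|\le1$ and by boundedness otherwise. Lemma S1 and Hölder's inequality now give (9).

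The variable $u^{\mathrm T}\hat S(b)$ is a sum over $j$ of integrals of the derivative of $\hat E$ at $tb^{\mathrm T}$ in the direction $\iota_ju^{\mathrm T}$. Differentiating in $b$ along $v$ adds a derivative in the direction $tv^{\mathrm T}$. Apply Cauchy's estimate on unit circles in these directions, and then (8). Uniformly over $\|t\|\le C_1$, this bounds the first three variables in (a) by
$$
C\Lambda\exp\big[C\{\Xi(b)+\Xi(u)+\Xi(v)+\Xi(v')\}\big].
$$
Their fourth moments are bounded by (9) and $E_k\Lambda^8\le C_1$. Since the entries of $X$ are bounded, $\max_l\Xi(\iota_l)\le C$. Taking $u=\iota_l$ or $v=\iota_l$ therefore gives an envelope independent of $l$, which proves the two maximum-norm bounds.

(b) Write $\alpha_{kg}/\hat\alpha_{kg}=1+\zeta c_g$ with $|c_g|\le1$. Let $F(z)$ be $u^{\mathrm T}\hat S(b)$, or its derivative along $v$, computed with $\kappa_g=1+zc_g$ and before taking the real part. It is a polynomial in $z$, and the proof of (a) bounds its $L^2$-norm for each $|z|=1$. The claim follows from Minkowski's inequality and
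$$
F(\zeta)-F(0)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{\zeta F(z)}{z(z-\zeta)}\,dz .
$$

(c) The first bound follows from (4) and (B.1). For the second, put $\varrho=1/\alpha-1$, $z_g=\langle H_g,X_g\rangle$ and $x_g=|1-e^{-z_g}|^2$. With exact weights, independence gives
$$
\begin{aligned}
E\big\{|\hat E(H)-e^{\langle H,X\rangle}|^2\mid X,Y\big\}
&\le|e^{\langle H,X\rangle}|^2\Big\{(1+\varrho)\prod_g(1+\varrho x_g)-1\Big\}\\
&\le2\varrho\,|e^{\langle H,X\rangle}|^2\prod_g(1+x_g/\alpha).
\end{aligned}
$$
For $\varrho\le1$, the last step holds because the expression in braces is a polynomial in $\varrho$ with nonnegative coefficients and no constant term. For $\varrho\ge1$, it is immediate.

Considering $|z_g|\le1$ and $|z_g|>1$ separately shows that $\log(1+x_g/\alpha)\le C'\rho(|z_g|/\sqrt\alpha)$. Apply Cauchy's formula and Minkowski's inequality conditionally on $(X,Y)$. The conditional second moment in (c) is then at most
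$$
C'\varrho\Lambda^2\exp\Big[C'\|Xb\|+C'\|Xu\|+C'\sum_g\Big\{\rho\Big(\frac{\|X_gb_g\|}{\sqrt\alpha}\Big)+\rho\Big(\frac{\|X_gu_g\|}{\sqrt\alpha}\Big)\Big\}\Big].
$$
Hölder's inequality and Lemma S1, applied to $b/\sqrt\alpha$ and $u/\sqrt\alpha$, finish the proof. ∎

Put $S(b)=E\hat S(b)$ and $S^\circ(b)=E\{X^{\mathrm T}e(Y,Xb)\}$. By Lemma S2, on the ball $\|b\|\le C_0$ the Jacobian $\nabla S$ is bounded and Lipschitz in operator norm, and
$$
\|S-S^\circ\|+\|\nabla S-\nabla S^\circ\|_{\mathrm{op}}\le C\zeta . \tag{10}
$$
Moreover, under each $P_k$,
$$
\|u^{\mathrm T}\{\hat S(b)-\hat S^\circ(\beta)\}\|_{L^2}\le C\|u\|(\|b-\beta\|+\zeta). \tag{11}
$$

### S2. The initial sample.

**LEMMA S3.** *The residual (6) satisfies (B.5). The constants in Step 1 can be chosen, depending only on $C_0$, $m$, $T$ and the model (1), so that $E\|\Delta\|\le C\delta$ and $\|\Delta\|_1\le C\sqrt s\|\Delta\|$.*

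*Proof.* In this proof, $S$ and $S^\circ$ refer to (6). Its representing measure has bounded support and bounded variation, and $S^\circ(\beta)=0$. With $x_j^{\mathrm T}$ the rows of $X$,
$$
-\nabla S^\circ(b)=E\sum_j1(|y_j|\le T)(y_j-\bar y)^2e^{-(y_j-\bar y)x_j^{\mathrm T}b}x_jx_j^{\mathrm T}.
$$
For $\|b\|\le C_0$, the eigenvalues of this symmetric matrix lie in an interval $[c_2,C_2]$ with $c_2>0$. The upper bound follows from (B.1) and the Cauchy–Schwarz inequality.

For the lower bound, let $\mathcal A=\{\|X\beta\|\vee\|Xb\|\le t\}$. For a large constant $t$ and every unit $u$,
$$
E(\|Xu\|^21_{\mathcal A^c})\le\{E\|Xu\|^4P(\mathcal A^c)\}^{1/2}\le1/(2C_0).
$$
On $\mathcal A$, the conditional mean of each weight multiplying $x_jx_j^{\mathrm T}$ is bounded below. This proves the lower bound, and hence (B.5). It also gives
$$
\|b+C_2^{-1}S^\circ(b)-\beta\|\le(1-c_2/C_2)\|b-\beta\|. \tag{12}
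$$

For a vector $u$, let $\mathcal K$ be the set kept by $\mathcal H$, let $\mathcal B$ be the support of $\beta$, and put $\mathcal J=\mathcal K\cup\mathcal B$. Then $\mathcal H(u)-\beta=(u-\beta)_{\mathcal J}-u_{\mathcal B\setminus\mathcal K}$. Unless $\mathcal H$ keeps every entry, $\mathcal K\setminus\mathcal B$ contains at least $s'-s$ entries, each at least as large as any discarded entry. In either case,
$$
\|\mathcal H(u)-\beta\|\le\big\{1+\sqrt{s/(s'-s)}\big\}\|(u-\beta)_{\mathcal J}\|. \tag{13}
$$
Choose $\vartheta=1-c_2/(2C_2)$. Choose the integer $s'/s\ge2$ so large that the product of the factors in (12) and (13) is at most $\vartheta$.

The map $\Pi$ preserves supports and does not increase the distance to $\beta$. Equations (10), (12) and (13) therefore yield
$$
\|b_i-\beta\|\le\vartheta\|b_{i-1}-\beta\|+C\zeta+C\sqrt s\,\|(\bar S_i^I-S)(b_{i-1})\|_\infty .
$$
Batch $i$ is independent of $b_{i-1}$. By symmetrization, the sub-Gaussian maximal inequality for Rademacher sums and Lemma S2(a), the expected maximum norm is at most $C(\log p/N_i)^{1/2}$. Hence
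$$
E\|\Delta\|\le C_0\vartheta^I+C\zeta+C\sum_i\vartheta^{I-i}(s\log p/N_i)^{1/2}\le C\delta .
$$
The $\ell_1$ bound holds because $\Delta$ has at most $s+s'$ nonzero entries. ∎

Let $\mathcal E=\{\zeta\le r^{-1/2},\ \|\Delta\|\le\delta^{1/2}\}$, so that $P(\mathcal E)\to1$. Return to the residual $e$ of Step 2, and put $\tilde\Sigma=-\nabla S(\tilde\beta)$. On $\mathcal E$, (10) gives $\|\tilde\Sigma-\Sigma\|_{\mathrm{op}}=o(1)$. Thus $u^{\mathrm T}\tilde\Sigma u\ge c_1\|u\|^2/2$ for large $r$.

**LEMMA S4.** *Conditionally on Step 1, and uniformly on $\mathcal E$, the following hold.*

*(a) $E\|\hat v_a\|^2\le4/c_1^2+o(1)$.*

*(b) For every vector $u$ determined by Step 1,*
$$
E|u^{\mathrm T}(\tilde\Sigma^{\mathrm T}\hat v_a-\iota_a)|\le C\|u\|_1/B+C\|u\|/\sqrt N .
$$

*(c) For every fixed $u$ with $\|u\|_1\le B$,*
$$
E\|\hat v_a-u\|^2\le4c_1^{-2}\|\tilde\Sigma^{\mathrm T}u-\iota_a\|^2+o(1).
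$$

*Proof.* Let $\Phi(G)=\lambda^{-1}\log\sum_l2\cosh(\lambda G_l)$. Then $\Phi(G)\ge\|G\|_\infty$, $\Phi(0)=\lambda^{-1}\log(2p)$ and $v_i=-B\nabla\Phi(G_{i-1})$. In particular, $\|v_i\|_1\le B$. The Hessian of $\Phi$ satisfies $x^{\mathrm T}\nabla^2\Phi\,x\le\lambda\|x\|_\infty^2$. Summing second-order Taylor bounds along the recursion gives
$$
\frac BN\|G_N\|_\infty+\frac1N\sum_iv_i^{\mathrm T}\xi_i\le2B\lambda+\frac{B\lambda}{2N}\sum_i\|\xi_i\|_\infty^2. \tag{14}
$$
Here $B\lambda=\delta r^{1/4}\to0$.

Given the past, $\xi_i$ has mean $\tilde\Sigma^{\mathrm T}v_i-\iota_a$. By Lemma S2(a), the conditional mean of $\|\xi_i\|_\infty^2$ is at most $C(1+\|v_i\|^2)$. Also,
$$
v_i^{\mathrm T}(\tilde\Sigma^{\mathrm T}v_i-\iota_a)\ge c_1\|v_i\|^2/4-1/c_1 .
$$
Put $\bar v^2=N^{-1}\sum_iE\|v_i\|^2$, which is finite. Taking expectations in (14), we obtain
$$
\frac BNE\|G_N\|_\infty+\frac{c_1}4\bar v^2\le\frac1{c_1}+CB\lambda(1+\bar v^2).
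$$
Therefore $\bar v^2\le4/c_1^2+o(1)$ and $E\|G_N\|_\infty/N\le C/B$. Convexity gives (a).

The difference between $u^{\mathrm T}G_N/N$ and $u^{\mathrm T}(\tilde\Sigma^{\mathrm T}\hat v_a-\iota_a)$ is an average of martingale differences. By Lemma S2(a), its variance is at most $C\|u\|^2\bar v^2/N$. This proves (b).

For (c), use $-u^{\mathrm T}G_N\le B\|G_N\|_\infty$ in (14) to obtain
$$
N^{-1}\sum_iE\{(v_i-u)^{\mathrm T}(\tilde\Sigma^{\mathrm T}v_i-\iota_a)\}\le CB\lambda .
$$
Each expression inside the expectation is at least $c_1\|v_i-u\|^2/4-\|\tilde\Sigma^{\mathrm T}u-\iota_a\|^2/c_1$. Convexity gives (c). ∎

### S3. Proofs of Theorems 3.1 and 3.2.

*Proof of Theorem 3.1.* Expectations of $\Psi$ are conditional on the initial sample. Lemmas S2–S4 give $\|\hat M\|=O_P(1)$, $\|\Delta\|=O_P(\delta)$ and $\max_kE_k\|\Psi\|^4=O_P(1)$.

Expand $S(\beta)$ around $\tilde\beta$, and use $\|S(\beta)\|\le C\zeta$. For $a\le q$,
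$$
\tilde\theta_a+E\Psi_a-\theta_a=\Delta^{\mathrm T}(\tilde\Sigma^{\mathrm T}\hat v_a-\iota_a)+O\{\|\hat v_a\|(\zeta+\|\Delta\|^2)\}.
$$
By Lemma S4(b), the first term is $O_P(\sqrt s\,\delta/B+\delta/\sqrt N)$, which is $O_P(\delta r^{-1/4}+\delta^2)$. Hence
$$
\tilde\theta+E\Psi-\theta=o_P(r^{-1/2}). \tag{15}
$$
Since $E_k\hat S^\circ(\beta)=0$, (11) also gives $E_k\Psi=o_P(1)$ for each $k$.

Let $\bar\Psi=n^{-1}\sum_{k,i}\Psi_{ki}$. Then $\bar\Psi-E\Psi=O_P(n^{-1/2})=o_P(r^{-1/2})$, so
$$
\hat\theta_{\mathcal S}-\theta=\mathcal T+o_P(r^{-1/2}),\qquad
\mathcal T=\sum_k\sum_{i=1}^{r_k}\frac{\Psi^*_{ki}}{nr_k\pi^*_{ki}}-\bar\Psi. \tag{16}
$$
Given the data and the design, $\mathcal T$ is a sum of independent centered vectors. Writing $\bar\Psi_k$ for the site means, its covariance is
$$
V-\sum_kr_k^{-1}(n_k/n)^2\bar\Psi_k^{\otimes2}. \tag{17}
$$
Since $rV=n^{-1}\sum_{k,i}w_{ki}\Psi_{ki}^{\otimes2}=O_P(1)$, part (i) follows.

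For (ii), we first show that $rV$ is nondegenerate. Lemma S4(b), with $u=\iota_1,\dots,\iota_q$, shows that the top $q\times q$ block of $\tilde\Sigma^{\mathrm T}\hat M$ is $I_q+o_P(1)$. Thus the smallest singular value of $\hat M$ is bounded below with probability tending to one. Conditional Jensen's inequality gives $E\{u^{\mathrm T}\hat S^\circ(\beta)\}^2\ge u^{\mathrm T}\Gamma u$. Together with (11), this bounds the eigenvalues of $E\Psi^{\otimes2}$ away from zero in probability.

By Hölder's inequality,
$$
E|v^{\mathrm T}\Psi|\ge\{E(v^{\mathrm T}\Psi)^2\}^{3/2}\big/\{E(v^{\mathrm T}\Psi)^4\}^{1/2},
$$
so $E|v^{\mathrm T}\Psi|$ is bounded away from zero in probability, uniformly over unit $v\in\mathbb R^q$. Chebyshev's inequality and a finite net of the unit sphere transfer this bound to $n^{-1}\sum_{k,i}|v^{\mathrm T}\Psi_{ki}|$. Since $n^{-1}\sum_{k,i}w_{ki}^{-1}=1$, the Cauchy–Schwarz inequality gives
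$$
v^{\mathrm T}(rV)v\ge\Big(n^{-1}\sum_{k,i}|v^{\mathrm T}\Psi_{ki}|\Big)^2 .
$$
Hence $(rV)^{-1}=O_P(1)$.

Summing $\pi_{ki}=r/(nr_kw_{ki})$ over $i$ shows that $rn_k/(nr_k)\le\max_iw_{ki}$. Therefore $r$ times the norm of the subtracted term in (17) is at most
$$
\max_{k,i}w_{ki}\sum_k(n_k/n)\|\bar\Psi_k\|^2=o_P(1),
$$
because $E_k\Psi=o_P(1)$ and $K/n\to0$. The sum of the conditional third absolute moments of the terms of $\sqrt r\,\mathcal T$ is at most
$$
8r^{-1/2}n^{-1}\sum_{k,i}w_{ki}^2\|\Psi_{ki}\|^3=o_P(1).
$$
Lyapunov's theorem and (16) give the normal limit.

The matrix $r\hat V$ has conditional mean $rV$. Each of its entries has conditional variance at most $r^{-1}n^{-1}\sum_{k,i}w_{ki}^3\|\Psi_{ki}\|^4=o_P(1)$. This completes (ii).

For (iii), equation (15) holds with $r=n$. Given the initial sample, $\sqrt n(\bar\Psi-E\Psi)$ is a sum of independent centered vectors with covariance $E\Psi^{\otimes2}+o_P(1)$. The fourth-moment bound gives Lyapunov's condition and $nV-E\Psi^{\otimes2}=o_P(1)$. Nondegeneracy of $E\Psi^{\otimes2}$ was proved above. ∎

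*Proof of Theorem 3.2.* We have $\operatorname{trace}(LVL^{\mathrm T})=n^{-2}\sum_{k,i}\tau_{ki}^2/(r_k\pi_{ki})$ and $\sum_{k,i}r_k\pi_{ki}=r$. The Cauchy–Schwarz inequality gives the lower bound. The stated design satisfies
$$
r_k\pi_{ki}\ge\frac{r(\tau_{ki}+\epsilon\bar\tau)}{n(1+\epsilon)\bar\tau}.
$$
This gives both the upper bound and $\max w_{ki}\le(1+K/r)(1+\epsilon)/\epsilon$. ∎

### S4. Proofs of Theorems 4.1 and 4.2.

*Proof of Theorem 4.1.* Fix a small $\epsilon_1>0$. In this proof, $C$ does not depend on $\epsilon_1$, while $C_e$ may depend on the chosen residual.

Let $y$ have density (1) with natural parameter $x$. As $T\to\infty$, the variable $e^{-\psi(x)}\epsilon_T(y,x)$ converges to $y-\dot\psi(x)$ in $L^2$, uniformly over $|x|\le C_0$. This follows from the uniform exponential tails of the family on compact sets. Choose $T$ large. Then choose polynomials $f_1$ and $f_2$ uniformly close to $\ddot\psi^{1/2}$ and $e^{-\psi}\ddot\psi^{-1/2}$ on $[-C_0,C_0]$.

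Write $\tilde\epsilon=f_2\epsilon_T$. Its mean is zero for every $x$, and differentiating this identity gives
$$
-E\,\partial_x\tilde\epsilon(y,x)=E[\tilde\epsilon(y,x)\{y-\dot\psi(x)\}].
$$
The right side is uniformly close to $\ddot\psi(x)^{1/2}$. The terms of $\nabla_\eta e$ in which $f_1$ is differentiated have conditional mean zero. We can therefore arrange that, at $\eta=X\beta$,
$$
E(\|e-e_0\|^2\mid X)\le\epsilon_1^2,\qquad\|\Sigma-\Sigma_0\|_{\mathrm{op}}\le\epsilon_1 .
$$
The eigenvalues of $\Sigma_0$ are bounded above and away from zero. Thus (B.5) holds with $c_1$ independent of $\epsilon_1$.

The columns of $M_0$ have bounded Euclidean norm and $o(\sqrt r)$ nonzero entries, so their $\ell_1$-norms are $o(B)$. Apply Lemma S4(c) to them. On $\mathcal E$, this gives $E\|\hat M-M_0\|^2\le C\epsilon_1^2+o(1)$. Now decompose
$$
\begin{aligned}
\Psi-\varphi={}&\hat M^{\mathrm T}\{\hat S(\tilde\beta)-\hat S^\circ(\beta)\}+\hat M^{\mathrm T}\{\hat S^\circ(\beta)-X^{\mathrm T}e\}\\
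&+(\hat M-M_0)^{\mathrm T}X^{\mathrm T}e+M_0^{\mathrm T}X^{\mathrm T}(e-e_0).
\end{aligned}
$$
Use (11), Lemma S2(c) and Lemma S4(a) for the first two terms. For the third, note that $E(\|e\|^2\mid X)\le C$. For $\alpha\ge1/2$, we obtain
$$
E(Q_n1_{\mathcal E})\le C\epsilon_1^2+C_e(1/\alpha-1)+o(1).
$$
Choose $\epsilon_1$ and then $\alpha_\epsilon$, and apply Markov's inequality.

In linear and Poisson models, $e_0$ satisfies (B.5), because $\Sigma=\Sigma_0$ and the responses have bounded moments of every order. The same argument then applies with $\epsilon_1=0$. ∎

*Proof of Theorem 4.2.* (i) By (17), $E(r\|\mathcal T\|^21_{\mathcal E})\le2E(\|\Psi\|^21_{\mathcal E})$. Equation (11), Lemma S2(c) and Lemma S4(a) bound the right side by $e^{C'/\alpha}+o(1)$, with $C'$ independent of $\alpha$. The claim follows from (16) and Markov's inequality.

(ii) *The base distribution.* Put $\ell=4d+2$. Under $P^{(0)}$, let $y\in\{0,1\}$ and $z\in\{-1,1\}$ be independent and uniform. Given $(y,z)$, let $u_1,\dots,u_\ell$ be independent signs with common mean $\mu_y=(y-1/2)/\sqrt\ell$. Any remaining covariates are independent uniform signs and play no further role.

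The conditional log odds of $y$ are $\gamma^{\mathrm T}u$, where
$$
\gamma_l=\log\frac{1+\mu_1}{1-\mu_1}\le\frac2{\sqrt\ell},\qquad l\le\ell .
$$
Thus $\theta=0$ and $\|\beta\|\le2$. Given $y$, the covariates are independent signs whose mean vector has norm $1/2$. Hence (B.1) holds with an absolute constant.

*A polynomial that imitates the response.* Define
$$
\mathcal P(t)=\sum_{i=d+1}^{2d+1}\binom{2d+1}{i}t^i(1-t)^{2d+1-i}.
$$
For $y\in\{0,1\}$, we have $\mathcal P(y)=y$ and $\mathcal P^{(j)}(y)=0$ for $1\le j\le d$. On the complex unit circle around $y$,
$$
|\mathcal P(t)|\le(|t|+|1-t|)^{2d+1}\le3^{2d+1}.
$$
Cauchy's estimate therefore gives $|\mathcal P^{(j)}(y)|\le j!\,3^{2d+1}$.

Let $f(u_1,\dots,u_\ell)$ be the symmetric multilinear polynomial with
$$
f(x,\dots,x)=\mathcal P(1/2+\sqrt\ell\,x)\qquad\text{for all }x .
$$
It exists because $2d+1\le\ell$. Expanding around $(\mu_y,\dots,\mu_y)$ and using symmetry gives
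$$
f(u)-y=\sum_{j=d+1}^{2d+1}\frac{(\ell-j)!}{\ell!}\,\ell^{j/2}\,\mathcal P^{(j)}(y)\sum_{|\mathcal I|=j}\prod_{l\in\mathcal I}(u_l-\mu_y).
$$

Let $\mathcal O$ denote the recorded data. Conditioning on $\mathcal O$ keeps exactly those products whose factors are all recorded. A product of degree $j$ is kept with probability $\alpha^j$. Given $y$, the products are orthogonal and have second moments at most one. Also, $\ell^j(\ell-j)!/\ell!\le2^j$ for $j\le\ell/2$. Therefore
$$
\begin{aligned}
\mathcal F:=E\big[\{E(f(u)-y\mid\mathcal O)\}^2\big]
&\le\sum_{j=d+1}^{2d+1}(2\alpha)^j\,j!\,9^{2d+1}\\
&\le\sum_{j>d}\{162\alpha(2d+1)\}^j\le4^{-d}.
\end{aligned}
$$
The last step uses $\alpha(2d+1)\le3/2000<1/648$.

*The alternative.* Put $t_r=2^{d-1}/\sqrt r$, and define $P^{(1)}$ by
$$
\frac{dP^{(1)}}{dP^{(0)}}\propto\exp[t_rz\{y-f(u)\}].
$$
Its conditional log odds are $t_rz+\gamma^{\mathrm T}u$. It is therefore a logistic model with $\theta=t_r$ and $4d+3$ nonzero coefficients. Since $\alpha$ is fixed, $f$ is bounded, so the density ratio tends uniformly to one. The required conditions thus hold with an absolute constant for large $r$.

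The variable $z\{y-f(u)\}$ has mean zero under $P^{(0)}$. The likelihood ratio of $\mathcal O$ is consequently
$$
1+t_rz\,E\{y-f(u)\mid\mathcal O\}+O(t_r^2),
$$
uniformly. Its $\chi^2$-divergence is $t_r^2\{\mathcal F+o(1)\}\le\{1/4+o(1)\}/r$. For $r$ independent clusters, the total variation distance is at most
$$
\tfrac12\{e^{1/4+o(1)}-1\}^{1/2}<1/3
$$
for large $r$. By Le Cam's two-point argument, every estimator errs by at least $t_r/2=2^{d-2}/\sqrt r$, with probability at least $1/3$, under one of the two distributions. ∎

## REFERENCES

BELLONI, A., CHERNOZHUKOV, V. and KAUL, A. (2017). Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469.

FANG, E. X., NING, Y. and LI, R. (2020). Test of significance for high-dimensional longitudinal data. *The Annals of Statistics* **48** 2622–2645.

FU, B. and JIANG, D. (2025). Unifiedly efficient inference on all-dimensional targets for large-scale GLMs. arXiv:2511.06070.

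GA0, J., WANG, L. and SHAO, J. Distributed subsampling and quasi decorrelated score for cluster data: an application to Beijing multi-site air quality. Manuscript submitted to *The Annals of Applied Statistics*.

GOEL, S., KANE, D. M. and KLIVANS, A. R. (2019). Learning Ising models with independent failures. In *Conference on Learning Theory*.

HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* **17**.

HUANG, Y. and WANG, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association* **96** 1469–1482.

IBRAHIM, J. G., CHEN, M.-H., LIPSITZ, S. R. and HERRING, A. H. (2005). Missing-data methods for generalized linear models: a comparative review. *Journal of the American Statistical Association* **100** 332–346.

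JAIN, P., TEWARI, A. and KAR, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*.

JAVANMARD, A. and MONTANARI, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* **15** 2869–2909.

JIANG, F., ZHOU, Y., LIU, J. and MA, Y. (2023). On high-dimensional Poisson models with measurement error: hypothesis testing for nonlinear nonconvex optimization. *The Annals of Statistics* **51** 233–259.

KIVINEN, J. and WARMUTH, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* **132** 1–63.

LIANG, K.-Y. and ZEGER, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* **73** 13–22.

LOH, P.-L. and WAINWRIGHT, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics* **40** 1637–1664.

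NAKAMURA, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* **77** 127–137.

NING, Y. and LIU, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics* **45** 158–195.

PEPE, M. S. and ANDERSON, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics: Simulation and Computation* **23** 939–951.

POLYANSKIY, Y., SURESH, A. T. and WU, Y. (2017). Sample complexity of population recovery. In *Conference on Learning Theory*.

ROBINS, J. M., ROTNITZKY, A. and ZHAO, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89** 846–866.

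SHAN, J., WANG, L. and WANG, H. (2026). Optimal response-free cluster subsampling for longitudinal data under measurement constraints. *Statistica Sinica*, doi:10.5705/ss.202026.0022.

SREBRO, N., SRIDHARAN, K. and TEWARI, A. (2010). Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*.

STEFANSKI, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* **18** 4335–4358.

SU, M. and WANG, R. (2024). Subsampled one-step estimation for fast statistical inference. arXiv:2407.13446.

VUFFRAY, M., MISRA, S. and LOKHOV, A. Y. (2020). Efficient learning of discrete graphical models. In *Advances in Neural Information Processing Systems*.

VUFFRAY, M., MISRA, S., LOKHOV, A. Y. and CHERTKOV, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. In *Advances in Neural Information Processing Systems*.

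WANG, H., ZHU, R. and MA, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* **113** 829–844.

WANG, Y., WANG, J., BALAKRISHNAN, S. and SINGH, A. (2019). Rate optimal estimation and confidence intervals for high-dimensional regression with missing covariates. *Journal of Multivariate Analysis* **174** 104526.
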